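\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\al}{\boldsymbol\alpha}
\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\ub}{\mathcal{U}}
\newcommand{\rr}{\mathscr{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\QEDA}{\hfill$\blacksquare$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{Condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

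\title{Sample size of least squares estimators for Sobol' indices:\\
thresholds for high-dimensional polynomial chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobol' indices are often computed from a polynomial chaos metamodel with $N$ terms, fitted by ordinary least squares to $n\ge N$ Monte Carlo runs. We ask how large $n$ must be for the error of the indices to be controlled, for every model, by the best approximation error and the noise level. We consider $d\to\infty$ i.i.d.\ inputs that are Gaussian or have a symmetric, compactly supported density bounded below on some interval. For total degree $p=o(d)$, put $\omega=\sqrt{2(\kappa-1)p^3/d}$, where $\kappa$ is the kurtosis of an input. We prove that $n\ge(1+\eps)Ne^{(1+\eps)\omega}$ runs suffice. If $\omega\to\infty$ and $n\le Ne^{(1-\eps)\omega}$, there are noiseless models with vanishing relative approximation error for which an index tends to one while its estimate tends to zero. Thus, among degrees $p=o(d)$, a bounded oversampling ratio $n/N$ can suffice if and only if $p=O(d^{1/3})$. For a fixed degree in each variable, the threshold is $\exp(\theta d+O(\sqrt d))$, where $\theta$ is the top eigenvalue of an explicit small matrix. The proofs rest on general stability bounds for least squares, one of which needs no logarithmic oversampling when fourth moments grow at most like a small power of $n$.

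\medskip\noindent
\textbf{MSC:} Primary 62J10, 62J05; secondary 41A10, 60B20.

\noindent
\textbf{Keywords:} Sobol' indices, polynomial chaos, least squares, Christoffel function.
\end{abstract}

\tableofcontents

\section{Introduction}

Global sensitivity analysis asks which inputs of a computational model are responsible for the variability of its output. Its standard measures are the \emph{Sobol' indices} \cite{Sobol}. When runs are expensive, one fits a \emph{metamodel} to $n$ runs and reports the indices of the metamodel. Polynomial chaos is a popular choice, because its indices are explicit functions of its $N$ coefficients \cite{Sudret}. In the basic version of the method, the inputs are drawn from their own distribution and the coefficients are found by ordinary least squares.

Panin \cite{Panin} proved that the error of every index is at most the relative $L^2$ error of the metamodel. He deduced risk bounds for least squares under the condition $n\gtrsim K_N\ln n$ of Cohen, Davenport and Leviatan \cite{CDL}, where $K_N$ is the supremum of the sum of the squared regressors. In one of his experiments, with $N=125$ Legendre regressors, this condition asks for more than two million runs. For Gaussian inputs it never holds, since $K_N=\infty$. Practitioners, meanwhile, often take $n\approx2N$ \cite{Hosder}. This paper studies which sample size is actually needed when the number $d$ of inputs is large.

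\subsubsection*{Sample size of metamodeling approaches}

Two kinds of sufficient conditions are in common use. The first is based on $K_N$ \cite{CDL,Chkifa}, or on the same supremum over a set of very high probability \cite{HD}. The second is based on small-ball or fourth-moment assumptions \cite{KM,Oliveira}. It asks for $n\gtrsim hN$, where $h$ is the largest fourth moment of a normalized metamodel. For Legendre and Hermite polynomials of total degree $p=o(d)$, both approaches have led to oversampling ratios that are exponential in $p$.

Necessary conditions are known for polynomials in one variable \cite{APS,XuZhang}. Adcock and Brugiapaglia \cite{AB} proved near-optimal convergence rates for Monte Carlo sampling on holomorphic classes, with suitably chosen polynomial spaces. If the design may be changed, near-linear and linear sample sizes are available in every space \cite{CM,DC}. The survey \cite{Adcock} covers these developments and notes how little is known about Monte Carlo sampling in the Hermite case.

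In random matrix theory, the lower spectral edge has been located under uniform integrability and concentration assumptions \cite{CT}. Uniform integrability fails for polynomials of growing degree. For multilinear monomials of degree $p$, the Marchenko--Pastur law was proved for $p^3=o(d)$ in \cite{BVZ} and under the optimal condition $p^2=o(d)$ in \cite{Yaskov}. That law describes the bulk of the spectrum and does not control the smallest eigenvalue.

\subsubsection*{Contribution}

Our main results concern $d\to\infty$ i.i.d.\ inputs whose law is Gaussian, or symmetric and compactly supported with a density bounded below on some interval. We find the critical sample size for two truncation schemes, see Table~\ref{tab}.

For total degree $p=o(d)$, the oversampling ratio is governed by $p^3/d$. Every fixed ratio $n/N>1$ suffices if $p=o(d^{1/3})$, and some fixed ratio suffices if $p=O(d^{1/3})$. If $p^3/d\to\infty$, the critical ratio is $\exp\{(\gamma+o(1))\sqrt{p^3/d}\}$, where $\gamma$ depends only on the kurtosis of an input. For a fixed maximum degree, the critical sample size is a power of $N$ whose exponent we identify. Below these thresholds there are noiseless, almost perfectly approximable models for which the estimated index of the only important variable tends to zero.

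The general part of the paper replaces $K_N$ by a truncated quantity and bounds the smallest eigenvalue of the information matrix from both sides in terms of it. We also remove the logarithmic oversampling factor when $h\le n^{1/40}$, and give a criterion under which least squares diverges on a prescribed function.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{\label{tab}Critical sample size as $d\to\infty$, compared with $K_N$. The total degree rows assume $d^{1/3}\ll p\ll d$.}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
\multicolumn{2}{|c|}{} & \textbf{Legendre} (uniform) & \textbf{Hermite} (Gaussian)\\ \hline
total & $K_N$ & at least $(3-o(1))^pN$ & $\infty$\\ \cline{2-4}
degree $p$ & critical $n$ & $Ne^{(\sqrt{8/5}+o(1))\sqrt{p^3/d}}$ & $Ne^{(2+o(1))\sqrt{p^3/d}}$\\ \hline
maximum & $K_N$ & $N^2$ & $\infty$\\ \cline{2-4}
degree $1$ & critical $n$ & $N^{1.418\ldots+o(1)}$ & $e^{(\E[x^2\ln(1+x^2)]+o(1))d}$\\ \hline
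\end{tabular}
\end{table}

Section~\ref{sec:sobol} fixes the setting. Section~\ref{sec:risk} contains the results for arbitrary regressors, and Section~\ref{sec:asymp} contains the high-dimensional thresholds. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Sobol' indices}
\label{sec:sobol}

\subsection{Sobol--Hoeffding decomposition}

Let $\xb=(x_1,\dots,x_d)$ have a product distribution $\mu$. Each $f\in L^2(\mu)$ has a unique expansion $f=\sum_{\ub\subseteq\{1,\dots,d\}}f_\ub(\xb_\ub)$, in which $f_\ub$ has mean zero in each of its variables. For nonconstant $f$, the Sobol' index of a group $\ub$ is
\[
S_\ub(f)=\V_\mu[f_\ub]/\V_\mu[f].
\]
For constant $f$ we put $S_\ub(f)=0$. We will use Theorem~1 of \cite{Panin}: for nonconstant $f,g\in L^2(\mu)$,
\begin{equation}
\label{eq:panin}
\max_\ub|S_\ub(f)-S_\ub(g)|\le\frac{\|f-g\|_\mu}{\V_\mu^{1/2}[f]}.
\end{equation}
The inequality remains true for constant $g$, since its right side is then at least one. It also holds for total-effect indices, and so do all the upper risk bounds below.

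\subsection{Approximation construction}

Let $\psi_0=1,\psi_1,\dots$ be an orthonormal system in each variable, and let $\Psi_{\al}(\xb)=\prod_j\psi_{\alpha_j}(x_j)$. A \emph{truncation set} $\rr$ consists of $N$ multi-indices and contains $\mathbf 0$. Put
\[
V_N=\mathrm{span}\{\Psi_{\al}:\al\in\rr\},\qquad
\bPsi(\xb)=(\Psi_{\al}(\xb))_{\al\in\rr},\qquad
k(\xb)=|\bPsi(\xb)|^2 .
\]
Thus $k$ is the inverse Christoffel function, and $K_N$ is its supremum on the support of $\mu$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $V_N$, and let $e_N=f-\Pi f$. The following condition is assumed throughout.

\begin{Condition}
The design points $\xb_1,\dots,\xb_n$ are i.i.d.\ with law $\mu$. The responses are $y_i=f(\xb_i)+\eta_i$, where the $\eta_i$ are i.i.d., centered, independent of the design, and have variance $\sigma^2\in[0,\infty)$.
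\end{Condition}

The empirical inner product is $\la f,g\ra_n=n^{-1}\sum_if(\xb_i)g(\xb_i)$, and the \emph{information matrix} is
\[
G_n=\frac1n\sum_{i=1}^n\bPsi(\xb_i)\bPsi(\xb_i)^T .
\]
The metamodel $\hat f$ minimizes $\sum_i(y_i-P(\xb_i))^2$ over $P\in V_N$. If $G_n$ is singular, we take the minimizer of least norm. The fit to the noiseless values of a function $g$ is denoted by $\Pi_ng$. Finally, $S_\ub=S_\ub(f)$ and $\hat S_\ub=S_\ub(\hat f)$.

\section{Risk of Sobol' indices estimation}
\label{sec:risk}

A design point with $k(\xb)\gg n$ can be interpolated at almost no cost at the other points, so it hardly constrains the fit. Stability therefore depends on whether some element of $V_N$ has nearly all of its mass where $k$ is that large. This section makes the idea precise in both directions.

\subsection{Risk bounds}

\begin{definition}
For $L>0$, the retained mass and the fourth-moment constant of $V_N$ are
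\[
\Lambda(L)=\min_{P\in V_N,\ \|P\|_\mu=1}\int_{\{k\le L\}}P^2\,d\mu,
\qquad
h=\sup_{P\in V_N,\ \|P\|_\mu=1}\int P^4\,d\mu .
\]
\end{definition}

\begin{theorem}
\label{th:upper}
(a) For all $L$ and $n$,
\[
\PP\{\lmin(G_n)<\Lambda(L)/2\}\le N\exp\{-n\Lambda(L)/(8L)\}.
\]
(b) For each $\eps\in(0,1)$ there are $c,C>0$, depending only on $\eps$, with the following property. If $h\le n^{1/40}$ and $\Lambda(L)-L/n\ge\eps$ for some $L$, then
\[
\PP\{\lmin(G_n)<c\}\le C\exp(-n^{1/40}).
\]
\end{theorem}

Part (a) is the matrix Chernoff inequality \cite{Tropp} after truncation. For $L=K_N$ it is the argument of \cite{CDL}. Part (b) is the substantial statement: the sample size it requires carries neither a factor $\ln N$ nor a factor $h$.

\begin{corollary}
\label{cor:risk}
Suppose $\PP\{\lmin(G_n)<c\}\le\delta$ with $c>0$, as in either part of Theorem~\ref{th:upper}. Then for every nonconstant $f\in L^2(\mu)$,
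\[
\E\max_\ub(S_\ub-\hat S_\ub)^2\le
\frac{(1+c^{-1})\|e_N\|_\mu^2+c^{-1}\sigma^2N/n}{\V_\mu[f]}+\delta .
\]
\end{corollary}

\subsection{Tightness of the sample size condition}

\begin{theorem}
\label{th:lower}
For all $L$ and $n$, we have $\E\lmin(G_n)\le10\,\{\Lambda(L)+n/L\}$.
\end{theorem}

If $\Lambda(L)\ge s$, then $8s^{-1}L\ln(2N)$ points give $\lmin(G_n)\ge s/2$ with probability at least $1/2$. If $\Lambda(L)\le s$, then any $n\le sL$ gives $\E\lmin(G_n)\le20s$. In this sense $\Lambda$ determines the sample size needed for stability up to a logarithmic factor.

\begin{example}
\label{ex:hermite}
Take standard Gaussian inputs and all polynomials of total degree at most $p$, with $p/d\to\infty$. Fix $\eps\in(0,1)$. If $n\ge e^{(2+\eps)p}$, then $\lmin(G_n)$ is bounded away from zero with probability tending to one. If $n\le e^{(2-\eps)p}$, then $\E\lmin(G_n)\to0$.
\end{example}

A small eigenvalue does not by itself show that the fit is poor on a function chosen before the design is drawn. The next theorem supplies such functions. Define
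\[
J_n(g)=\int g^2\min(1,n/k)\,d\mu .
\]

\begin{theorem}
\label{th:diverge}
Consider a sequence of settings $(\mu,V_N,n)$, functions $g,\varphi$ with bounded $L^2(\mu)$ norms, and a fixed $\delta>0$. Suppose that
\begin{enumerate}
\item[(i)] $\inf_{P\in V_N}J_n(g-P)\to0$;
\item[(ii)] $n^{-1}\int\varphi^2(k+g^2)\,d\mu\to0$;
\item[(iii)] $\liminf\la\varphi,g\ra_\mu\ge3/4$ and $\limsup\|\Pi\varphi\|_\mu\le\delta$.
\end{enumerate}
Then $\PP\{\|\Pi_ng\|_\mu\ge1/(2\delta)\}\to1$.
\end{theorem}

\textbf{Discussion.} Condition (i) forces least squares to reproduce $g$ almost exactly on the sample. The function $\varphi$ certifies that only a metamodel of large norm can do so. The effect is a high-dimensional relative of Runge's phenomenon.

\section{Asymptotic behavior}
\label{sec:asymp}

From now on $d\to\infty$ along an arbitrary sequence, and $n=n(d)\ge N$.

\begin{Condition}
\label{cond:inputs}
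The inputs are i.i.d.\ with a fixed law. This law is either standard Gaussian, or has a symmetric, compactly supported density that is bounded away from zero on some interval. The $\psi_a$ are its orthonormal polynomials, with positive leading coefficients.
\end{Condition}

The condition covers Hermite, Legendre and Chebyshev polynomials.

\begin{definition}
The sample size $n$ is \emph{sufficient} if there are a constant $C$ and a sequence $\delta_d\to0$ such that, for all large $d$, all nonconstant $f\in L^2(\mu)$ and all noise levels,
\[
\E\max_\ub(S_\ub-\hat S_\ub)^2\le C\,\frac{\|e_N\|_\mu^2+\sigma^2N/n}{\V_\mu[f]}+\delta_d .
\]
It is \emph{insufficient} if there are nonrandom models $f=f_d$ such that, with noiseless observations,
\[
\frac{\|e_N\|_\mu^2}{\V_\mu[f]}\to0,\qquad S_1\to1,\qquad \hat S_1\to0\ \text{ in probability}.
\]
\end{definition}

These two properties exclude each other. Sufficiency will be proved through Corollary~\ref{cor:risk}, whose proof bounds the $L^2$ error of the metamodel as well.

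\subsection{Total degree truncation}

Let $\rr=\{\al:\sum_j\alpha_j\le p\}$, so that $N=\binom{d+p}{p}$. Let $\kappa=\E\psi_1^4$ be the kurtosis of an input, and put
\[
\gamma=\sqrt{2(\kappa-1)},\qquad \omega=\gamma\sqrt{p^3/d}.
\]
We have $\gamma=2$, $\sqrt{8/5}$ and $1$ for Gaussian, uniform and arcsine inputs, respectively.

\begin{theorem}
\label{th:total}
Assume Condition~\ref{cond:inputs} and $1\le p=o(d)$. Fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] If $n\ge(1+\eps)Ne^{(1+\eps)\omega}$, then $n$ is sufficient, with $\delta_d=C\exp(-n^{1/40})$.
\item[(b)] If $\omega\to\infty$ and $N\le n\le Ne^{(1-\eps)\omega}$, then $n$ is insufficient. The models can be taken to be polynomials of degree at most $p+2$.
\end{enumerate}
\end{theorem}

Applying part (b) along a subsequence gives the range of validity of the usual oversampling rule.

\begin{corollary}
Assume Condition~\ref{cond:inputs} and $1\le p=o(d)$. The sample size $n=\lceil\rho N\rceil$ is sufficient for some constant $\rho$ if and only if $p=O(d^{1/3})$. If $p=o(d^{1/3})$, it is sufficient for every $\rho>1$.
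\end{corollary}

The exponent $1/3$ arises as follows. The ratio $k/N$ behaves like $\exp(pT/d)$, where $T=\sum_j(\psi_1^2(x_j)-1)$. Under $\mu$, the variable $T$ has order $\sqrt d$. A polynomial of degree $p$, however, can place its mass at $T\approx\gamma\sqrt{dp}$, where $k\approx Ne^\omega$.

\subsection{Maximum degree truncation}

Let $\rr=\{0,\dots,m\}^d$ with $m\ge1$ fixed, so that $N=(m+1)^d$. Put $k_1=\sum_{a=0}^m\psi_a^2$ and
\[
B=\big(\E[\psi_a\psi_{a'}\ln k_1]\big)_{a,a'=0}^m,\qquad \theta=\lambda_{\max}(B).
\]

\begin{theorem}
\label{th:max}
Assume Condition~\ref{cond:inputs}. There is a constant $C$ such that $n$ is sufficient if $\ln n\ge\theta d+C\sqrt d$. If $n\ge N$ and $(\theta d-\ln n)/\sqrt d\to\infty$, then $n$ is insufficient. Moreover, $N<e^{\theta d}<K_N$.
\end{theorem}

For uniform inputs and $m=1$, the matrix $B$ is diagonal and
\[
\theta=\int_0^13x^2\ln(1+3x^2)\,dx=\ln4-\frac{2\pi}{9\sqrt3}.
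\]
The critical sample size is therefore $N^{1.418\ldots+o(1)}$, whereas $K_N=N^2$.

\begin{remark}
An average of $\ln k$ takes the place of its supremum here. This parallels the sample size formula of Chatterjee and Diaconis \cite{CD} for importance sampling.
\end{remark}

\section{Conclusion}

For inputs satisfying Condition~\ref{cond:inputs} and $d\to\infty$, we located the Monte Carlo sample size at which least squares estimates of Sobol' indices become reliable. For total degree $p=o(d)$, a number of runs proportional to the number of coefficients can suffice exactly when $p=O(d^{1/3})$. For a fixed maximum degree, the critical size is a power of $N$ that lies strictly between $N$ and $K_N$.

The thresholds are asymptotic. We have not evaluated the constants in the risk bounds or tested them numerically. The negative results concern ordinary least squares and the least favorable model, so other estimators or particular models may need fewer runs. Explicit thresholds for $p$ comparable to $d$ and for hyperbolic truncation are not obtained here, although the results of Section~\ref{sec:risk} apply to those cases.

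\appendix
\section{Proofs}
\label{sec:proofs}

Besides the Efron--Stein, Hoeffding and bounded differences inequalities \cite{BLM}, we use two standard results.

\emph{Matrix Chernoff inequality} \cite[Theorem 1.1]{Tropp}. Let $Y_1,\dots,Y_m\in\R^N$ be i.i.d., with $|Y|^2\le L$ and $\lambda I\preceq\E YY^T\preceq I$. Then $G=m^{-1}\sum_iY_iY_i^T$ satisfies
\begin{equation}
\label{eq:chernoff}
\PP\{\lmin(G)<\lambda/2\}\le Ne^{-m\lambda/(8L)},\qquad
\PP\{\|G\|\ge s\}\le N(e/s)^{sm/L}\quad(s\ge e).
\end{equation}

\emph{Convex concentration} \cite[Theorem 6.10]{BLM}. A convex $A$-Lipschitz function of independent random signs exceeds its mean by $t$ with probability at most $\exp\{-t^2/(8A^2)\}$.

\subsection{Proof of Theorem~\ref{th:upper}}

Put $Y=\bPsi(\xb)\one\{k(\xb)\le L\}$ and $\lambda=\Lambda(L)$. Then
\[
|Y|^2\le L,\qquad \lambda I\preceq\E YY^T\preceq I,\qquad nG_n\succeq\sum_iY_iY_i^T .
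\]
Part (a) follows from (\ref{eq:chernoff}).

For part (b), we show by the resolvent method (see \cite{BS}) that the first part of the sample leaves only $O(n^{14/15})$ small eigenvalues. The rest of the sample then removes them. Constants depend only on $\eps$, and we may assume that $n$ is large.

\medskip
1) \emph{Notation.} Taking traces gives $N\lambda\le L\le\lambda n$, so $N\le n$. By Minkowski's inequality, $\E|w^TY|^4\le h|w|^4$ for all $w\in\mathbb C^N$. Split the sample into parts of sizes $m=\lceil(1-\eps/4)n\rceil$ and $m'=n-m\ge\eps n/5$. Let $G$ and $\tilde G$ be the averages of $Y_iY_i^T$ over the two parts. Put
\[
\ell=L/m,\qquad \tau=n^{-1/15},\qquad \delta=\tau^{-6}\sqrt{h/n}.
\]
Then $\lambda-\ell\ge\eps/2$, $\ell\le1$, and $\delta\le n^{-7/80}\le\tau$. On the set
$\mathcal Z=\{z\in\mathbb C:|z|\le1,\ \dist(z,[0,\infty))\ge\tau\}$ define
\[
R(z)=\E(G-z)^{-1},\qquad
q_z(Y)=\frac{Y^TR(z)Y}{m},\qquad
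M(z)=\E\frac{YY^T}{1+q_z(Y)} .
\]

2) \emph{An equation for $R$.} We claim that $M$ is well defined and that, uniformly on $\mathcal Z$,
\begin{equation}
\label{eq:dyson}
\|R(z)(M(z)-z)-I\|\le C\delta .
\end{equation}
Both matrices are complex symmetric, so the same bound then holds with the factors reversed.

Write $Y=Y_m$, $F=(G-z)^{-1}$, $F'=(G-YY^T/m-z)^{-1}$ and $q'=Y^TF'Y/m$. The matrix $F'$ is independent of $Y$, and $\|F\|,\|F'\|\le1/\tau$. The Sherman--Morrison formula gives
\[
F'-F=\frac{F'YY^TF'}{m(1+q')},\qquad
\frac1{|1+q'|}=\Big|1-\frac{Y^TFY}{m}\Big|\le\frac2\tau .
\]
Hence, for fixed unit vectors $u,v$,
\[
\E|u^T(F'-F)v|^2\le4\tau^{-6}h/m^2 .
\]
In particular $\|\E F'-R\|\le2\tau^{-3}\sqrt h/m$. The same estimate applies when a further point is removed from $F'$. The Efron--Stein inequality therefore bounds the variance of $u^TF'v$ by $C\tau^{-6}h/m$. Since $|Y|^2\le m$, we obtain
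\[
\E\big[\,|q'-q_z(Y)|^2\,\big|\,Y\big]\le\delta_0^2,\qquad \delta_0=C\tau^{-3}\sqrt{h/n}.
\]
It follows that $|1+q_z(Y)|\ge\tau/2-\delta_0\ge\tau/4$, and so $\|M\|\le4/\tau$.

By exchangeability,
\[
I+zR=\E[FG]=\E\frac{F'YY^T}{1+q'} .
\]
Replace $q'$ by $q_z(Y)$ on the right. Between unit vectors $u$ and $v$, the error is at most
\[
8\tau^{-2}\big(\E|u^TF'Y|^2\big)^{1/2}\big(\E|Y^Tv|^2|q'-q_z(Y)|^2\big)^{1/2}\le8\tau^{-3}\delta_0\le C\delta .
\]
The resulting expectation is $(\E F')M=RM+O(\delta)$. This proves (\ref{eq:dyson}).

\medskip
3) \emph{The point $z=-\tau$.} Let $R_0,q_0,M_0$ be the values at this point. Jensen's inequality gives $R_0\succeq I/2$. Also $0\le q_0\le\ell\|R_0\|$, so $M_0\succeq\lambda(1+\ell\|R_0\|)^{-1}I$. By (\ref{eq:dyson}),
\[
\lambda\|R_0\|\le(1+C\delta)(1+\ell\|R_0\|).
\]
Since $\lambda-\ell\ge\eps/2$, this yields $\|R_0\|\le C$. Consequently, for a constant $\vartheta<1$,
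\begin{equation}
\label{eq:real}
\frac{q_0}{1+q_0}\le\vartheta,\qquad \|R_0^{1/2}M_0R_0^{1/2}\|\le1+C\delta .
\end{equation}

4) \emph{Continuation around the origin.} The norm $\|X\|_*=\|R_0^{-1/2}XR_0^{-1/2}\|$ is equivalent to the spectral norm, with constants depending only on $\eps$. Suppose $R(z)$ and $R(z')$ are both within $\beta<1$ of $R_0$ in this norm, and put $\Delta=R(z)-R(z')$. By (\ref{eq:dyson}),
\[
\Delta=R(z)\big[M(z')-M(z)+z-z'\big]R(z')+O(\delta),
\]
where
\[
M(z')-M(z)=\E\Big[\frac{q_z-q_{z'}}{(1+q_z)(1+q_{z'})}\,YY^T\Big].
\]
We have $|q_z-q_{z'}|\le\|\Delta\|_*q_0$. Both $|1+q_z|$ and $|1+q_{z'}|$ are at least $(1-\beta)(1+q_0)$. The Cauchy--Schwarz inequality and (\ref{eq:real}) now give
\[
\|\Delta\|_*\le\vartheta\Big(\frac{1+\beta}{1-\beta}\Big)^2(1+C\delta)\|\Delta\|_*+C(|z-z'|+\delta).
\]
Fixing a small constant $\beta$, we get
\begin{equation}
\label{eq:lip}
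\|R(z)-R(z')\|_*\le C_1(|z-z'|+\delta).
\end{equation}

Choose a constant $a\in(0,1/2)$ with $4C_1a<\beta$. The set $\mathcal Z_a=\mathcal Z\cap\{|z|\le2a\}$ is connected and contains $-\tau$. On this set, (\ref{eq:lip}) with $z'=-\tau$ shows that $\|R(z)-R_0\|_*\le\beta$ implies the strict inequality. By continuity, the inequality holds on all of $\mathcal Z_a$. Thus (\ref{eq:lip}) is valid for all $z,z'\in\mathcal Z_a$.

\medskip
5) \emph{Counting small eigenvalues.} Taking $z=s+i\tau$ and $z'=\bar z$ gives $\|\im R(s+i\tau)\|\le C\tau$ for $s\in[0,a]$. Let $r$ be the number of eigenvalues of $G$ in $[0,a]$. For $x\in[0,a]$ we have $\int_0^a\tau\{(x-s)^2+\tau^2\}^{-1}ds\ge\pi/4$. Hence
\[
\E r\le\frac4\pi\int_0^a\tr\im R(s+i\tau)\,ds\le C\tau n .
\]
By interlacing, replacing one point changes $r$ by at most one. The bounded differences inequality gives $r\le Cn^{14/15}$ outside an event of probability $\exp(-2\tau^2n)$.

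\medskip
6) \emph{The second part of the sample.} Condition on a first part with $r\le Cn^{14/15}$, and let $W$ be the span of the corresponding $r$ eigenvectors. Put
\[
t=8/\sqrt\eps,\qquad C_2=1+2t,\qquad \beta'=\eps/(24C_2),\qquad H^2=2h/\eps .
\]
Take a $\beta'$-net $\mathcal N$ of the unit sphere of $W$ with $\ln|\mathcal N|\le r\ln(3/\beta')=o(n^{19/20})$. For $v\in\mathcal N$ let
\[
u_v=v^TY\,\one\{|v^TY|\le H\}.
\]
Then $\eps/2\le\lambda-h/H^2\le\E u_v^2\le1$. A bar will denote the average over the second part of the sample. Since $m'/H^4\ge cn^{19/20}$, Hoeffding's inequality, a union bound and (\ref{eq:chernoff}) show that
\begin{equation}
\label{eq:good}
\eps/4\le\overline{u_v^2}\le2\quad\text{for all }v\in\mathcal N,\qquad \|\tilde G\|\le n^{1/40},
\end{equation}
outside an event of probability $C\exp(-n^{1/40})$.

Let $b_v=\overline{u_vY}$. We have $|\E b_v|\le1$ and $\E|b_v-\E b_v|^2\le L/m'\le5/\eps<t^2/2$. Symmetrization with an independent copy of the sample gives
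\[
\PP\{\max_v|b_v-\E b_v|>2t\}\le4\,\PP\{\max_v|b_v^*|>t/2\},
\]
where $b_v^*$ is obtained from $b_v$ by inserting independent random signs.

Fix a sample satisfying (\ref{eq:good}). As a function of the signs, $|b_v^*|$ is convex and has mean at most $\sqrt{10/\eps}<t/2$. Its squared Lipschitz constant is at most $H^2\|\tilde G\|/m'\le Cn^{-19/20}$. Convex concentration and a union bound show that $\max_v|b_v^*|>t/2$ has conditional probability at most $\exp(-cn^{19/20})$. Altogether, (\ref{eq:good}) and $\max_v|b_v|\le C_2$ hold outside an event of probability $C\exp(-n^{1/40})$.

\medskip
7) \emph{Conclusion.} Let $w\in\R^N$ be a unit vector. If $\dist(w,W)\ge\beta'$, then $w^TGw\ge a\beta'^2$. Otherwise $|w-v|\le3\beta'$ for some $v\in\mathcal N$, and
\[
(2\,w^T\tilde Gw)^{1/2}\ge\overline{u_v\,w^TY}=\overline{u_v^2}+(w-v)^Tb_v\ge\eps/8 .
\]
Since $nG_n\succeq mG+m'\tilde G$, both cases give $w^TG_nw\ge c$.
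\QEDA

\subsection{Proof of Corollary~\ref{cor:risk}}

On the event $\lmin(G_n)\ge c$ we have $\|\Pi_ne_N\|_\mu^2\le c^{-1}\|e_N\|_n^2$. Averaging over the noise on this event gives
\[
\E_\eta\|f-\hat f\|_\mu^2=\|e_N\|_\mu^2+\|\Pi_ne_N\|_\mu^2+\frac{\sigma^2}{n}\tr G_n^{-1}
\le\|e_N\|_\mu^2+\frac{\|e_N\|_n^2+\sigma^2N/n}{c}.
\]
Apply (\ref{eq:panin}) and use $\E\|e_N\|_n^2=\|e_N\|_\mu^2$. On the complementary event, the error of every index is at most one.
\QEDA

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{lemma}
\label{le:correction}
For each $g\in L^2(\mu)$ there is a random $Q\in V_N$ with
\[
\E\|Q\|_\mu^2\le2J_n(g),\qquad \E\|g-Q\|_n^2\le3J_n(g).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{le:correction}}

1) Write $J_n(g)=A_1+A_2$, where $A_1=\int_{k\le n}g^2d\mu$ and $A_2=\int_{k>n}(n/k)g^2d\mu$. Let $Q$ have the coefficient vector $\sum_i\zeta_i$, where
\[
\zeta_i=g(\xb_i)\,\one\{k(\xb_i)>n\}\,\bPsi(\xb_i)/k(\xb_i).
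\]
Then $\E|\zeta_i|^2=A_2/n$. Bessel's inequality gives $|\E\zeta_i|^2\le\int_{k>n}g^2k^{-2}d\mu\le A_2/n^2$. So any sum of at most $n$ of the $\zeta_i$ has mean square at most $2A_2$. This proves the first bound.

2) Let $Q^{(j)}$ omit the term $\zeta_j$. It is independent of $\xb_j$, and
\[
g(\xb_j)-Q(\xb_j)=g(\xb_j)\one\{k(\xb_j)\le n\}-Q^{(j)}(\xb_j).
\]
The mean square of this expression is at most $(\sqrt{A_1}+\sqrt{2A_2})^2\le3(A_1+A_2)$.
\QEDA

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:lower}}

Let $P$ attain the minimum defining $\Lambda(L)$, so that $J_n(P)\le\Lambda(L)+n/L$. Apply the lemma with $g=P$. Since $V_N$ contains the constants, $\lmin(G_n)\le1$. Therefore
\[
\lmin^{1/2}(G_n)\le\lmin^{1/2}(G_n)\big(\|P-Q\|_\mu+\|Q\|_\mu\big)\le\|P-Q\|_n+\|Q\|_\mu .
\]
Take mean squares and use $(\sqrt3+\sqrt2)^2<10$.
\QEDA

\subsection{Proof of Example~\ref{ex:hermite}}

1) The recurrence $x\psi_a=\sqrt{a+1}\,\psi_{a+1}+\sqrt a\,\psi_{a-1}$ gives
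\begin{equation}
\label{eq:hermite}
\E[x^2u^2]\le\sum_a(4a+2)c_a^2\qquad\text{for }u=\sum_ac_a\psi_a .
\end{equation}
Hence $\int|\xb|^2P^2d\mu\le4p+2d$ for every unit $P\in V_N$. By Markov's inequality, the ball $|\xb|^2\le(4+\eps)p$ eventually has $P^2d\mu$-mass at least $\eps/6$. The bound $\psi_a^2(x)\le e^{x^2/2}$ from \cite{Indritz} gives $k\le Ne^{(2+\eps/2)p}$ on this ball. Since $N=e^{o(p)}$, Theorem~\ref{th:upper}(a) proves the first claim.

2) Put $s=\sqrt{(1-\eps/4)p}$, $Q=\exp(sx_1-s^2)$ and $P=\Pi Q$. The squared coefficients of $Q$ form the Poisson distribution with mean $s^2$, so $\|P-Q\|_\mu\to0$. Under $Q^2d\mu$, the variable $\ln Q^2$ is normal with mean $2s^2$ and variance $4s^2$. Also $k\ge P^2\ge Q^2/4$ outside a set of $Q^2d\mu$-mass at most $4\|P-Q\|_\mu^2$. Thus $\Lambda(e^{(2-3\eps/4)p})\to0$, and Theorem~\ref{th:lower} proves the second claim.
\QEDA

\subsection{Proof of Theorem~\ref{th:diverge}}

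1) Applying Lemma~\ref{le:correction} to $g-P$ gives
\[
\E\|g-\Pi_ng\|_n^2\le3\inf_{P\in V_N}J_n(g-P)\to0 .
\]

2) Let $b=n^{-1}\sum_i\varphi(\xb_i)\bPsi(\xb_i)$. Its mean has norm $\|\Pi\varphi\|_\mu$. By (ii), both $\E|b-\E b|^2$ and the variance of $\la\varphi,g\ra_n$ tend to zero. Also $\|\varphi\|_n$ is bounded in probability. Therefore
\[
\tfrac34-o_P(1)\le\la\varphi,g\ra_n\le\|\varphi\|_n\|g-\Pi_ng\|_n+|b|\,\|\Pi_ng\|_\mu
\le o_P(1)+(\delta+o_P(1))\|\Pi_ng\|_\mu ,
\]
which proves the claim.
\QEDA

\medskip
The next lemma transfers divergence to the indices. It applies to both schemes of Section~\ref{sec:asymp}.

\begin{lemma}
\label{le:sobol}
Let $n\ge N$ and $\|g\|_\mu\le2$, and suppose $\|\Pi_ng\|_\mu\to\infty$ in probability. Suppose also that $g$ is symmetric in a set of at least $d/2$ variables that includes $x_1$. Then $n$ is insufficient, with models $f=\psi_1(x_1)+g/a_d$ for some nonrandom $a_d\to\infty$.
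\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{le:sobol}}

1) Write $Q=\Pi_ng=c_0+Q_1$, where $Q_1$ has mean zero. The normal equation $\la Q,1\ra_n=\la g,1\ra_n$ gives $|c_0|\le\|g\|_n+|b|\,\|Q_1\|_\mu$. Here $b$ is the sample mean of the nonconstant regressors, so $\E|b|^2=(N-1)/n\le1$. It follows that $\|Q_1\|_\mu\to\infty$ in probability. Choose $a_d\to\infty$ so slowly that $\|Q_1\|_\mu/a_d\to\infty$ in probability.

2) We have $\|e_N\|_\mu\le2/a_d$ and $\V_\mu[f]\to1$. By (\ref{eq:panin}), $S_1\to1$.

3) The metamodel is $\hat f=\psi_1(x_1)+Q/a_d$, since $G_n$ is almost surely invertible for polynomial regressors and $n\ge N$. By (\ref{eq:panin}), $|\hat S_1-S_1(Q)|\le a_d/\|Q_1\|_\mu\to0$ in probability. At least $d/2$ first-order indices of $Q$ have the same law as $S_1(Q)$, and their sum is at most one. Hence $\E S_1(Q)\le2/d$.
\QEDA

\subsection{Proof of Theorem~\ref{th:total}}

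Let $\mathcal P_q$ be the space of polynomials of total degree at most $q$, so that $V_N=\mathcal P_p$. By symmetry, $\psi_1^2-1=b\psi_2$ with $b=\sqrt{\kappa-1}$. Put
\[
T=\sum_{j=1}^d(\psi_1^2(x_j)-1),\qquad \xi=\frac{T}{\gamma\sqrt{dp}}.
\]

1) \emph{Fourth moments.} On an interval where the density is bounded below, expansion in Legendre polynomials gives $|\psi_a|\le C(a+1)$. Chebyshev's bound for the growth of a polynomial outside an interval then gives $|\psi_a|\le C^a$ on every fixed bounded set. In particular, $\|\psi_a\|_{L^4}\le C^a$ for compactly supported laws. In the Gaussian case, the classical bound $\|\psi_a\|_{L^4}\le3^{a/2}$ applies.

We now use the standard hypercontractivity argument. Let $\mathcal T\psi_a=\varrho^a\psi_a$ with a small constant $\varrho>0$. If $u$ has mean zero and $L^2$ norm $s$, then $\|\mathcal Tu\|_{L^4}\le s/4$. Expanding the fourth power gives $\E(c_0+\mathcal Tu)^4\le(c_0^2+s^2)^2$. Thus $\mathcal T$ is a contraction from $L^2$ to $L^4$. By Minkowski's inequality, so are its tensor powers. Hence
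\begin{equation}
\label{eq:hyper}
\|P\|_{L^4}\le\varrho^{-q}\|P\|_\mu\qquad(P\in\mathcal P_q).
\end{equation}
Since $N\ge(d/p)^p$ and $p=o(d)$, we have $h\le\varrho^{-4p}=N^{o(1)}$.

\medskip
2) \emph{The function $k$.} We claim that for each fixed $A$, on the support of $\mu$,
\begin{equation}
\label{eq:k}
\ln(k/N)=\omega\xi+O(p^2/d)\qquad\text{uniformly on }\{|\xi|\le A\}.
\end{equation}
Note that $p^2/d=o(\omega)$.

Put $s_a=\sum_j\psi_a^2(x_j)$. Then $s_1=d+T\in[d/2,2d]$ for large $d$. We may assume that all coordinates are bounded by a constant. This is automatic for compact support. In the Gaussian case, $k$ and $T$ are invariant under rotations, so we may take all coordinates equal to $\sqrt{s_1/d}$. Thus $s_a\le dC^a$.

The power series $\prod_j\sum_ay^a\psi_a^2(x_j)$ is dominated coefficientwise by $e^{s_1y}\Theta(y)$, where
\[
\Theta(y)=\exp\Big(\sum_{a\ge2}s_ay^a\Big)=\sum_l\Theta_ly^l .
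\]
With $z=p/s_1$, we have $s_1^i/i!\le z^{p-i}s_1^p/p!$ for $i\le p$. Therefore
\[
k\le\sum_{i+l\le p}\frac{s_1^i}{i!}\Theta_l\le\frac{s_1^p}{p!}\,\frac{\Theta(z)}{1-z}\le\frac{s_1^p}{p!}\,e^{Cp^2/d}.
\]
For a lower bound, keep only the products of $\psi_1^2$ over $p$ distinct variables. Summing over these variables one at a time gives $k\ge(s_1-Cp)^p/p!$. Finally, $N=(d^p/p!)\,e^{O(p^2/d)}$ and $p\ln(s_1/d)=\omega\xi+O(p^2/d)$. This proves (\ref{eq:k}).

\medskip
3) \emph{Multiplication by $T$.} In one variable, multiplication by $b\psi_2$ equals $b(U+U^*)+Z$. Here $U\psi_0=\psi_2$ and $U\psi_a=0$ for $a\ge1$, while $Z$ is the compression of the multiplication operator to functions of mean zero. For $u=\sum_ac_a\psi_a$,
\[
|\la Zu,u\ra|\le C\sum_aa\,c_a^2 .
\]
For compact support this holds because $\psi_2$ is bounded. In the Gaussian case it follows from (\ref{eq:hermite}).

Let $U_j$ and $Z_j$ act on the variable $x_j$. For a unit $P=\sum_{\al}c_{\al}\Psi_{\al}\in\mathcal P_q$ we get $|\sum_j\la Z_jP,P\ra_\mu|\le Cq$. Each multi-index has at most $q/2$ entries equal to $2$, so
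\[
\Big|\sum_j\la U_jP,P\ra_\mu\Big|\le\sum_j\Big(\sum_{\al:\,\alpha_j=2}c_{\al}^2\Big)^{1/2}\le\sqrt{dq/2}.
\]
The operators $\sum_jZ_j$ and $T$ are symmetric and map $\mathcal P_{q-2}$ into $\mathcal P_q$. Since $\gamma=\sqrt2\,b$, for $P\in\mathcal P_{q-2}$ we obtain
\begin{equation}
\label{eq:T}
\Big\|\sum_jZ_jP\Big\|_\mu\le Cq\|P\|_\mu,\qquad
\|TP\|_\mu\le(\gamma\sqrt{dq}+Cq)\|P\|_\mu .
\end{equation}

4) \emph{Proof of (a).} Put $L=(1+\eps/2)Ne^{(1+\eps)\omega}$. We show that $\Lambda(L)\to1$. By passing to subsequences, it is enough to treat $p\to\infty$ and bounded $p$.

If $p\to\infty$, then (\ref{eq:T}) gives $\|\xi^lP\|_\mu\le1+o(1)$ for each fixed $l$, uniformly over unit $P\in V_N$. Since $l$ is arbitrary, the $P^2d\mu$-mass of $\{|\xi|>1+\eps/2\}$ tends to zero uniformly. Outside this set, $k\le L$ by (\ref{eq:k}).

If $p$ is bounded, then (\ref{eq:T}) bounds the mass of $\{|\xi|>A\}$ by $C/A^2$. Outside this set $k=N(1+o(1))\le L$, and $A$ is arbitrary.

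Thus $\Lambda(L)-L/n\ge\eps/5$ for large $d$. By step 1, $h\le n^{1/40}$ for large $d$. Apply Theorem~\ref{th:upper}(b) and Corollary~\ref{cor:risk}.

\medskip
5) \emph{A limit on the circle.} From now on $\omega\to\infty$, and hence $p\to\infty$. This step uses the familiar convergence of a three-term recurrence to one with constant coefficients, cf.\ \cite{Nevai}. Let $J=\lfloor p/2\rfloor$ and
\[
D_l=\binom dl^{-1/2}\sum_{|\ub|=l}\ \prod_{j\in\ub}\psi_2(x_j).
\]
These functions are orthonormal. They lie in $V_N$ for $l\le J$ and are orthogonal to $V_N$ for $l>J$. Moreover,
\[
\sum_jU_jD_l=\sqrt{(l+1)(d-l)}\,D_{l+1},\qquad
\sum_jU_j^*D_l=\sqrt{l(d-l+1)}\,D_{l-1}.
\]
Together with (\ref{eq:T}), this gives $\|\xi D_l-\frac12(D_{l+1}+D_{l-1})\|_\mu\to0$ when $l-J$ is bounded.

For a fixed trigonometric polynomial $u(t)=\sum_lu_le^{ilt}$ with real coefficients, put
\[
D[u]=\sum_lu_lD_{J+1+l}.
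\]
Then $\xi D[u]=D[u\cos t]+o(1)$ in $L^2(\mu)$. The remainder lies in $\mathcal P_{p+O(1)}$, where multiplication by $\xi$ is bounded by (\ref{eq:T}). We may therefore iterate and obtain convergence of all moments of $\xi$ under $D[u]^2d\mu$. The limiting measure is compactly supported and has no atoms. Hence, for every interval $I\subseteq\R$,
\begin{equation}
\label{eq:circle}
\int_{\{\xi\in I\}}D[u]^2\,d\mu\ \to\ \frac1{2\pi}\int_{-\pi}^{\pi}\one\{\cos t\in I\}\,|u(t)|^2\,dt .
\end{equation}

Let $\Gamma$ be a proper closed arc of the unit circle that is symmetric under conjugation, and let $\delta\in(0,1/4)$. By Runge's theorem, $1/\zeta$ is a uniform limit of polynomials on $\Gamma$. So there is a polynomial $w$ with $w(0)=1$ and $|w|\le\delta$ on $\Gamma$. By symmetry, its coefficients may be taken real. Choose such polynomials $w_1$ for the arc $\{\cos t\le1-\eps/2\}$ and $w_2$ for the arc $\{\cos t\ge-1/2\}$.

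\medskip
6) \emph{Proof of (b).} We verify the assumptions of Theorem~\ref{th:diverge} for $g=D_{J+1}$.

The function $F_1=D[w_1(e^{-it})]$ differs from $g$ by an element of $V_N$. By (\ref{eq:k}) and $n\le Ne^{(1-\eps)\omega}$, the ratio $n/k$ tends to zero uniformly on $\{1-\eps/2\le\xi\le2\}$. By (\ref{eq:circle}), the integral of $F_1^2$ outside this set is at most $\delta^2+o(1)$. Thus $\limsup J_n(F_1)\le\delta^2$. As $\delta$ is arbitrary, (i) holds.

The function $F_2=D[w_2(e^{it})]$ is orthogonal to $V_N$, and $\la F_2,g\ra_\mu=1$. Put
\[
\varphi=F_2\,\one\{-2\le\xi\le-1/2\}.
\]
By (\ref{eq:circle}), $\|\varphi-F_2\|_\mu\le\delta+o(1)$, which gives (iii). On the support of $\varphi$, we have $k/n\le k/N\to0$ uniformly, by (\ref{eq:k}). Also $\int\varphi^2g^2d\mu\le N^{o(1)}$ by (\ref{eq:hyper}). So (ii) holds.

Since $\delta$ is arbitrary, $\|\Pi_ng\|_\mu\to\infty$ in probability. The polynomial $g$ is symmetric and has degree at most $p+2$. Lemma~\ref{le:sobol} completes the proof.
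\QEDA

\subsection{Proof of Theorem~\ref{th:max}}

1) \emph{The spectrum of $B$.} Here $k(\xb)=\prod_jk_1(x_j)$, and $k_1\ge1$ is a nonconstant polynomial with mean $m+1$. Let $\theta_-$ be the smallest eigenvalue of $B$. Jensen's inequality gives
\[
\theta_-\le\E\ln k_1<\ln(m+1)<\frac{\E[k_1\ln k_1]}{m+1}=\frac{\tr B}{m+1}\le\theta .
\]
Since $k_1$ is almost surely smaller than its supremum on the support, we also get $e^{\theta d}<K_N$.

\medskip
2) \emph{Sufficiency.} For $s\in[0,1]$, the matrix $B_s=(\E[\psi_a\psi_{a'}k_1^s])$ equals $I+sB+O(s^2)$. The quadratic form $\int P^2k^sd\mu$ on $V_N$ has the matrix $B_s^{\otimes d}$. So for unit $P$,
\[
\int P^2k^s\,d\mu\le\exp\{d(s\theta+Cs^2)\}.
\]
Take $s=d^{-1/2}$. Markov's inequality gives $\Lambda(L)\ge1/2$ for $L=\exp\{\theta d+(C+1)\sqrt d\}$. If $n\ge Le^{\sqrt d}$, the probability in Theorem~\ref{th:upper}(a) tends to zero, and Corollary~\ref{cor:risk} applies.

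\medskip
3) \emph{A product polynomial.} Now suppose $n\ge N$ and $(\theta d-\ln n)/\sqrt d\to\infty$. Let $u_+$ and $u_-$ be univariate polynomials whose coefficient vectors are unit eigenvectors of $B$ for $\theta$ and $\theta_-$. Let $P\in V_N$ be the tensor product of $j$ copies of $u_+$ and $d-j$ copies of $u_-$, with $x_1$ in the larger group.

Under $P^2d\mu$, the variable $\ln k$ is a sum of independent terms. Its mean is $M_j=j\theta+(d-j)\theta_-$, and its standard deviation $s_j$ is of exact order $\sqrt d$.

Fix $A>0$ and take the smallest $j$ with $M_j-As_j\ge\ln n$. It exists for large $d$, and it is positive because $M_0<\ln N$. The increments of $M_j-As_j$ are bounded. Hence
\[
\ln(k/n)=s_j(\xi+A)+O(1),\qquad\text{where now }\xi=(\ln k-M_j)/s_j .
\]
By the central limit theorem, $\xi$ converges in law under $P^2d\mu$ to a standard normal variable $\chi$.

\medskip
4) \emph{Projections.} Let $u$ be one of the factors of $P$, with eigenvalue $\theta_u$. Let $v_u$ be the variance of $\ln k_1$ under the weight $u^2$. By the eigenvector property, $u(\ln k_1-\theta_u)$ is orthogonal to $\psi_0,\dots,\psi_m$. Taylor expansion then shows that the projection of $ue^{iy(\ln k_1-\theta_u)}$ onto their span has squared norm $1-v_uy^2+O(|y|^3)$. Multiplying over the coordinates, for each fixed $t$ we get
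\[
\|\Pi(Pe^{it\xi})\|_\mu^2\to e^{-t^2},\qquad \la\Pi(Pe^{it\xi}),P\ra_\mu\to e^{-t^2/2}.
\]
Therefore
\begin{equation}
\label{eq:proj}
\|\Pi(PF(\xi))-P\,\E F(\chi)\|_\mu\to0
\end{equation}
for $F(y)=e^{ity}$. The linear span of these functions is dense in $L^2$ of the normal law. Together with the weak convergence of $\xi$, this extends (\ref{eq:proj}) to indicators of half-lines.

\medskip
5) \emph{Insufficiency.} Put $\pi_A=\PP\{\chi\le-A\}$, and choose $\beta>0$ with $\PP\{\chi\le-A-\beta\}\ge3\pi_A/4$. Define
\[
g=\pi_A^{-1/2}P\,\one\{\xi\le-A\},\qquad
\varphi=\pi_A^{-1/2}P\,\one\{\xi\le-A-\beta\}.
\]
Then $\|g\|_\mu\to1$. We check the assumptions of Theorem~\ref{th:diverge}.

The difference $g-\pi_A^{-1/2}P$ is supported on $\{\xi>-A\}$, where $n/k\le Ce^{-s_j(\xi+A)}$. Since $\chi$ has no atoms, (i) follows. On the support of $\varphi$ we have $k/n\le Ce^{-\beta s_j}$, and $g^2\le k/\pi_A$ everywhere. This gives (ii). The choice of $\beta$ and (\ref{eq:proj}) give (iii) with $\delta=\pi_A^{1/2}$.

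Thus $\PP\{\|\Pi_ng\|_\mu\ge\pi_A^{-1/2}/2\}\to1$ for each fixed $A$. Let $A=A(d)$ tend to infinity sufficiently slowly. Then $\|g\|_\mu\le2$ and $\|\Pi_ng\|_\mu\to\infty$ in probability. The function $g$ is symmetric in the larger group of variables, so Lemma~\ref{le:sobol} applies.
\QEDA

\end{document}
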